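# Joint Materiality in Insoluble Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation is material in a decision problem if no optimal policy can ignore it. Graphical criteria for materiality examine one observation at a time, and may use a different decision problem as the witness for each. We ask whether observations that can each be material can also be material together. In general they cannot. The sets that can be material together obey no law except closure under subsets: every finite simplicial complex occurs. Moreover, there are graphs with $m$ observations, each material in some decision problem, on which every decision problem has an optimal policy using only $O(\log m)$ of them. So even a complete criterion for materiality can miss almost all of the redundancy in a graph. On the positive side, under the assumptions of Carey, Lee and Evans (2024), a single decision problem makes all observations material at once.

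## 1 Introduction

The graph of a decision problem records what each decision may observe and what the outcome depends on. It leaves open the probabilities, the rewards, and the number of actions at each decision. Consider the graph in Table 1, which has one chance variable $S$, nine decisions, and an outcome $Y$ whose parents are $S$ and $T$.

| Decision | $A$ | $B$ | $C$ | $R_0$ | $R_1$ | $R_2$ | $P$ | $Q$ | $T$ |
|---|---|---|---|---|---|---|---|---|---|
| Observes | $S$ | $S$ | $A,B$ | $A$ | $C$ | $C$ | $A,R_1,R_2$ | $B,P,R_0$ | $P,Q$ |

*Table 1: Each of the fifteen observations can be material, but they are never all material.*

Suppose that $S$ is a coin flip and that the decision-maker is rewarded when $T=S$. Give two actions to $A,R_0,Q,T$, and one action to every other decision. The coin must then travel along $S\to A\to R_0\to Q\to T$, so $R_0$ is *material* for $Q$: the attainable reward falls if $Q$ cannot see it. If we instead give two actions to $B,C,R_1,P,T$, then $R_1$ is material for $P$. The same can be done for $R_2$.

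To make several observations material together, one might run these problems side by side. Combining the first two gives a source with two bits, and two actions at each of $A,B,P,Q$. But now one bit can travel along $S\to A\to P\to T$ and the other along $S\to B\to Q\to T$. Both $R_0$ and $R_1$ have become immaterial. We will see that no decision problem makes all of $R_0,R_1,R_2$ material. If $Q$ has at most as many actions as $B$, then $R_0$ can be ignored. Otherwise, one of $R_1,R_2$ can be ignored.

This affects the usual applications of materiality. Firstly, immaterial observations are discarded in order to shrink the search for an optimal policy. Lee and Bareinboim (2020) call a policy space *non-redundant under optimality* if, in some one model, it outperforms all of its proper restrictions. The completeness results of van Merwijk et al. (2022) and Carey et al. (2024) order the quantifiers differently: for each observation, there is a model in which it is needed. Table 1 shows that the order matters. Secondly, in fairness and safety analyses, we may want to know whether an agent could need both a sensitive attribute and an overseer's instruction. Checking the two observations separately does not answer this.

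This raises a question: **which sets of observations can be material in the same decision problem?** To our knowledge, it has not been studied. We prove that every pattern of exclusions occurs, and that exclusions can leave only logarithmically many observations in use. We also prove that there are no exclusions in the graphs treated by Carey et al. (2024), which strengthens their main theorem.

Section 2 sets up the formalism, and Section 3 reviews earlier work. Section 4 proves our main results on exclusions, and Section 5 proves the positive result. Section 6 concludes.

## 2 Setup

### 2.1 Modelling decision problems

We follow Lee and Bareinboim (2020) and Carey et al. (2024). A *scoped graph* is a finite directed acyclic graph whose vertices are chance variables, decisions $\mathbf X$, and one real-valued outcome $Y$. The parents $\mathbf C_X$ of a decision $X$ are its *contexts*, and $Y$ is not a context. For a set of decisions, $\mathbf C_{\mathbf X'}$ is the union of their contexts. We call an edge into a decision a *link*.

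A *model* gives each variable a finite, non-empty domain. It also gives each non-decision a function of its parents and of independent noise. As in Carey et al. (2024), a domain may be a singleton, and a function may ignore some arguments. A bidirected edge is treated as an unobserved common parent.

A *policy* gives each decision a distribution over its domain, conditional on its contexts. The maximum expected utility is always attained by a deterministic policy (Lee and Bareinboim, 2020, Proposition 1), so we consider only deterministic policies.

**Definition 1 (Materiality).** Fix a model, and let $E$ be the set of all links. For $L\subseteq E$, let $\mu^*(L)$ be the maximum of $\mathbb E[Y]$ over policies that use only the links in $L$. The set $L$ is *sufficient* if $\mu^*(L)=\mu^*(E)$. A link $e$ is *material* if $E\setminus\{e\}$ is not sufficient.

A material link belongs to every sufficient set.

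**Definition 2 (Joint materiality).** A set of links in a scoped graph is *jointly material* if some model makes all of them material. The graph is *irreducible* if each link is material in some model.

In an irreducible graph, no sound graphical criterion can declare any link immaterial.

### 2.2 Graphical criteria for independence

A path is *active* given a set $\mathbf K$ if its endpoints and non-colliders lie outside $\mathbf K$, and each collider has a descendant in $\mathbf K$, possibly itself. We write $V\not\perp W\mid\mathbf K$ if an active path joins $V$ and $W$. The *implied variables* $\lceil\mathbf K\rceil$ are obtained from $\mathbf K$ by repeatedly adding any decision whose contexts are all present.

## 3 Review of graphical criteria for materiality

### 3.1 Single-decision and soluble settings

With one decision $X$, a link $Z\to X$ is material in some model exactly when $X$ is an ancestor of $Y$ and $Z\not\perp Y\mid(\{X\}\cup\mathbf C_X)\setminus\{Z\}$ (Lee and Bareinboim, 2020; Everitt et al., 2021). Van Merwijk et al. (2022, Theorem 7) give a complete criterion for chance contexts in soluble graphs, which are those where relevant past information is remembered. Their witness is built from a tree of paths rooted at the chosen link.

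### 3.2 Multi-decision settings in full generality

Lee and Bareinboim (2020, Theorem 2) give a sufficient condition for deleting specified contexts in an arbitrary graph. Their target is non-redundancy under optimality, which Bareinboim et al. (2026, Definition 20) call minimality under optimality. It requires one model in which every deletion of contexts or decisions lowers the maximum expected utility. In particular, it requires all links to be jointly material.

The closest result to ours is the following.

**Theorem 3 (Carey et al., 2024, Theorem 8).** *Suppose that every decision $X$ satisfies:*

- *(A) $X$ is an ancestor of $Y$;*
- *(B) $Z\not\perp Y\mid(\{X\}\cup\mathbf C_X)\setminus\{Z\}$ for every $Z\in\mathbf C_X$;*
- *(C) $\pi_X\not\perp Y\mid\lceil(\mathbf X\cup\mathbf C_{\mathbf X\setminus\{Z\}})\setminus\{Z\}\rceil$ for every $Z\in\mathbf C_X$, where $\pi_X$ is a new parent of $X$.*

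*Then the graph is irreducible.*

Carey et al. also observe that materiality in insoluble graphs can depend on the domain sizes of decisions, and that a policy may defeat a proposed witness by passing information through other decisions. We will build graphs in which such rerouting defeats every proposed witness for a set of links.

### 3.3 Communication through networks

Our graphs come from network coding (Ahlswede et al., 2000). Because we must handle all domain sizes exactly, flow arguments do not suffice. With unequal alphabets, a single use of a network may carry fewer messages than its minimum cut allows (Cui et al., 2016). We will use the following theorem instead.

**Kőnig's theorem (1916).** *The edges of a bipartite multigraph of maximum degree at most $b$ can be coloured with $b$ colours so that edges sharing a vertex have different colours.*

## 4 Main results

### 4.1 Theorem statements and proof overview

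Every subset of a jointly material set is jointly material. Our first theorem says that there is no other general restriction. A *simplicial complex* on $\{1,\dots,n\}$ is a family of subsets that contains all singletons and is closed under taking subsets. Its maximal members are its *facets*.

**Theorem 4.** *Let $\Delta$ be a simplicial complex on $\{1,\dots,n\}$, $n\ge1$, with $f$ facets. There is an irreducible scoped graph with $2n+9f-8$ decisions, and links $e_1,\dots,e_n$, such that*
$$\{e_i:i\in F\}\text{ is jointly material}\iff F\in\Delta .$$

Our second theorem measures how much redundancy an irreducible graph can contain.

**Theorem 5.** *For every $h\ge0$ there is an irreducible scoped graph with $18\cdot2^h-16$ links, and at most four contexts per decision, in which every model has a sufficient set of $16h+2$ links. This set can be found by making $h$ comparisons between domain sizes.*

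For $h=20$, the graph has over 18 million links, and a complete criterion for materiality would delete none. Yet every model has an optimal policy that uses at most 322.

The proofs have four stages.

- In Section 4.2, we introduce graphs in which materiality is governed by the number of messages a network can carry.
- In Section 4.3, we construct a *switch* with two lanes. For all domain sizes, either one lane is unnecessary or the other need carry only one bit.
- In Section 4.4, we construct a *guard*, which carries a single bit without using the network placed inside it.
- In Section 4.5, we combine switches and guards.

### 4.2 Relay networks

**Definition 6 (Network).** A *network* $\mathcal N$ is a finite directed acyclic graph with distinct vertices $S$ and $T$, such that every vertex lies on a directed path from $S$ to $T$, and $S\to T$ is not an edge. The other vertices are *relays*. A *sizing* gives each relay a positive number of values.

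Let $L$ be a set of edges, and let $S$ range over a finite set of *messages*. A choice of *rules on $L$* makes each relay a function of its parents along $L$. The rules *deliver* the tuple of values of the parents of $T$ along $L$. They form a *code* if this tuple determines the message.

The *capacity* $\operatorname{cap}(L)$ is the largest number of messages in a code on $L$. We write $\operatorname{cap}(\mathcal N)$ when $L$ contains all edges. A set $L$ is *full* if $\operatorname{cap}(L)=\operatorname{cap}(\mathcal N)$. An edge is *critical* if the set of all other edges is not full.

A relay of size one is constant, so it can be deleted without changing any capacity.

**Lemma 7.** *Let $\phi$ be a function of the message. There are rules on $L$ whose delivered tuple determines $\phi$ if and only if $\phi$ takes at most $\operatorname{cap}(L)$ values. In particular, any rules on $L$ deliver at most $\operatorname{cap}(L)$ different tuples.*

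*Proof.* Given such rules, keep one message for each value of $\phi$. The result is a code. Conversely, identify the values of $\phi$ with distinct messages of a code, and let the children of $S$ apply $\phi$ before following that code. ∎

Let $\mathcal G(\mathcal N)$ be the scoped graph in which $S$ is a chance variable, the relays and $T$ are decisions, and $Y$ has parents $S$ and $T$. Its links are the edges of $\mathcal N$, and each model determines a sizing.

**Lemma 8.** *(i) In any model on $\mathcal G(\mathcal N)$, every full set is sufficient. (ii) For each sizing, there is a model whose material links are exactly the critical edges.*

*Proof.* (i) The expected utility of a policy depends only on the map from values of $S$ to values of $T$ that it induces. By Lemma 7, the policies on $L$ induce exactly the maps that take at most $\operatorname{cap}(L)$ values.

(ii) Let $S$ be uniform on $\operatorname{cap}(\mathcal N)$ values, give $T$ the same domain, and let $Y$ indicate that $T=S$. Then $\mu^*(L)=\operatorname{cap}(L)/\operatorname{cap}(\mathcal N)$. ∎

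### 4.3 The switch

To insert a network as a *lane* from $X$ to $X'$, we identify its $S$ with $X$ and its $T$ with $X'$. For a non-empty set $F$ of indices, the *bundle* $\mathcal B_F$ is the network made of the paths $S\to G_i\to H_i\to T$ for $i\in F$. Its capacity is the product, over $i\in F$, of the smaller of the sizes of $G_i$ and $H_i$.

**Definition 9 (Switch).** The network $\Sigma(\mathcal U,\mathcal V)$ has five new relays $A,B,C,P,Q$, a *frame* of nine edges
$$S\to A,\quad S\to B,\quad A\to C,\quad B\to C,\quad A\to P,\quad B\to Q,\quad P\to Q,\quad P\to T,\quad Q\to T,$$
a lane $\mathcal U$ from $C$ to $P$, and a lane $\mathcal V$ from $A$ to $Q$.

The lanes share no relays, except that we allow the following overlap when $\mathcal V$ is a bundle:

- the shared relays induce in $\mathcal U$ a disjoint union of edges $G_i\to H_i$;
- each shared $H_i$ has no parent in $\mathcal U$ other than $G_i$;
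- some directed path from the start of $\mathcal U$ to its end avoids the shared relays.

The switch is acyclic even with this overlap, since a shared $G_i$ gains only the parent $A$, and a shared $H_i$ gains only the child $Q$. The overlap is needed only for Theorem 4. We write $a,b,c,p,q$ for the sizes of $A,B,C,P,Q$.

**Lemma 10 (Switch lemma).** *Fix a sizing of $\Sigma(\mathcal U,\mathcal V)$.*

1. *If $q\le b$, then the frame together with any full set of $\mathcal U$ is full.*
2. *Suppose that $q>b$. Let $L_{\mathcal V}$ be a full set of $\mathcal V$. Let $L_{\mathcal U}$ be a set of edges of $\mathcal U$ that touches no relay of $\mathcal V$ and has capacity at least $\min(2,\operatorname{cap}(\mathcal U))$ in $\mathcal U$. Then the frame together with $L_{\mathcal U}\cup L_{\mathcal V}$ is full.*

In the first case, we relabel the values of $B$ so that $Q$ can infer the message from $B$ and $P$. In the second, we convert the message from one number base to another, and $\mathcal U$ carries only a one-bit correction.

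*Proof.* Put
$$u=\min(c,\operatorname{cap}(\mathcal U)),\qquad v=\operatorname{cap}(\mathcal V),\qquad r=\min(q,bv).$$
Take a code with the maximum number $M$ of messages. Partition the messages into *rows* by the value of $A$, and into *blocks* by the value of $P$. We need three facts.

*(F1) There are at most $a$ rows, each with at most $b$ messages.* Indeed, $(A,B)$ determines all other relays, and hence the message.

*(F2) There are at most $p$ blocks, each with at most $r$ messages.* Within a block, $Q$ determines the message, which gives the bound $q$. Also within a block, $Q$ is a function of $B$ and of the tuple delivered by $\mathcal V$. This tuple takes at most $v$ values, which gives the bound $bv$. For disjoint lanes, the bound on the tuple is Lemma 7. For a bundle, it holds because each $H_i$ is a function of $G_i$, whatever other parents $G_i$ has.

*(F3) Each row meets at most $u$ blocks.* On a row, $A$ is constant, and $A$ is the only parent that a relay of $\mathcal U$ can have outside $\mathcal U$. So on that row the code restricts to rules on $\mathcal U$ with source $C$. By Lemma 7, these deliver at most $u$ tuples. The value of $P$ depends only on this tuple and $A$.

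**Case 1: $q\le b$.** Form a bipartite multigraph on the rows and blocks, with one edge for each message, joining its row to its block. By (F1) and (F2), all degrees are at most $b$. Colour the messages with $b$ colours by Kőnig's theorem, and define a new code as follows.

- $A$ names the row, and $B$ names the colour.
- $C$ now knows the message. It names the message's block among the at most $u$ blocks that meet its row.
- The full set of $\mathcal U$ conveys this value to $P$, which sees $A$ and so can name the block.
- $Q$ sees the block and the colour, so it knows the message. It names the message's position within the block.

Then $(P,Q)$ determines the message.

**Case 2: $q>b$ and $u\ge2$.** Here $b\le r\le bv$, and $M\le\min(ab,pr)$ by (F1) and (F2). Rename the messages $x=0,\dots,M-1$. We claim that we can arrange
$$A=\lfloor x/b\rfloor,\qquad B=x\bmod b,\qquad P=\lfloor x/r\rfloor,\qquad Q=x\bmod r. \tag{1}$$
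These values fit in their domains, and $(P,Q)$ determines $x$.

A value of $A$ confines $x$ to at most $b\le r$ consecutive integers, so it leaves at most two candidates for $P$. The relay $C$ knows $x$, and sends one bit along $L_{\mathcal U}$ to say which is correct.

Meanwhile, $L_{\mathcal V}$ conveys $A\bmod v$ to $Q$, which computes
$$x\bmod bv=b\,(A\bmod v)+B.$$
The value of $P$ confines $x$ to at most $r\le bv$ consecutive integers, so $Q$ recovers $x$. The two transmissions use different relays, so they do not interfere.

**Case 3: $q>b$ and $u=1$.** By (F3), each block is a union of rows. A block of $k$ messages contains at least $\lceil k/b\rceil$ rows. Repartition it into exactly $\lceil k/b\rceil$ rows of size at most $b$. The total number of rows does not increase, and by (F2) each block now has at most $v$ rows.

Let $A$ name the new row, and let $B$ name the position within it. Then $P$ can name the block from $A$ alone. The set $L_{\mathcal V}$ conveys the index of the row within its block. So $Q$ knows the message, and names its position within the block. ∎

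Table 1 is $\mathcal G(\Sigma(\mathcal U,\mathcal V))$, where $\mathcal U$ consists of the parallel relays $R_1,R_2$, and $\mathcal V$ consists of $R_0$. If $\mathcal U$ can carry a bit, then one of $R_1,R_2$ can carry it alone. Lemmas 8 and 10 therefore prove the exclusion claimed in the introduction.

### 4.4 The guard

The switch leaves one bit in $\mathcal U$. To obtain an exact exclusion, we need a network whose inner part is never needed for one bit, but can be fully needed for more messages.

**Definition 11 (Guard).** The network $\Theta(\mathcal W)$ has four new relays $A',B',P',Q'$, a *frame* of seven edges
$$S\to A',\quad S\to B',\quad A'\to P',\quad B'\to P',\quad B'\to Q',\quad P'\to T,\quad Q'\to T,$$
and a lane $\mathcal W$ from $P'$ to $Q'$.

The lane tells $Q'$ only something that $T$ already sees. As in zero-error coding with side information (Witsenhausen, 1976), this can still help $Q'$ to compress.

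**Lemma 12 (Guard lemma).**

1. *For every sizing, the frame together with any full set of $\mathcal W$ is full.*
2. *For every sizing, the frame alone has capacity at least $\min(2,\operatorname{cap}(\Theta(\mathcal W)))$.*
3. *Let $B',P'$ have size $2k$, let $A',Q'$ have size $2k-1$, and let $L$ be a set of edges of $\mathcal W$. The frame together with $L$ has capacity at most $2k(2k-1)$, with equality if and only if $L$ has capacity at least $k$ in $\mathcal W$.*

*Proof.* (1) The lane delivers a function of $P'$ with at most $\operatorname{cap}(\mathcal W)$ values. By Lemma 7, a full set can convey the same function.

(2) Suppose that the guard carries two messages. Then $A'$ or $B'$ has size at least two. If $P'$ also does, then $S\to A'\to P'\to T$ or $S\to B'\to P'\to T$ carries a bit. Otherwise $P'$ and the lane are constant, so the message is determined by $Q'$, which is a function of $B'$. In that case $S\to B'\to Q'\to T$ carries a bit.

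(3) The upper bound holds because $(A',B')$ determines the message.

Suppose that $L$ has capacity at least $k$. Split a set of $2k$ elements into $k$ couples, and take as messages the ordered pairs $(i,j)$ of distinct elements. Let $B'=i$, let $A'$ name $j$ among the elements other than $i$, and let $P'=j$. The lane conveys the couple containing $j$. Merging the two members of this couple leaves $2k-1$ classes, and $Q'$ names the class of $i$. Since $i\ne j$, the pair $(P',Q')$ determines the message.

Conversely, take a code with $2k(2k-1)$ messages. Every value of $(A',B')$ occurs exactly once, and so does every value of $(P',Q')$. Since $Q'$ is a function of $(B',P')$, the $2k-1$ messages with $P'=j$ have distinct values of $B'$. They therefore miss exactly one value $\iota(j)$ of $B'$. Each value of $B'$ occurs in $2k-1$ messages, with distinct values of $P'$, so it is missed exactly once. Thus $\iota$ is a bijection.

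Fix a tuple $w$ delivered by the lane. Given $w$, the rule at $Q'$ maps $2k$ values of $B'$ into $2k-1$ values, so it merges some $i\ne i'$. Any $j$ that produces $w$ must have $\iota(j)\in\{i,i'\}$, or two messages would be confused. So at most two values of $P'$ produce $w$. The lane therefore delivers at least $k$ tuples, and Lemma 7 applies. ∎

We also need to know that these constructions leave every edge useful for some sizing.

**Lemma 13.** *In a switch or a guard:*

1. *if some edges of a lane are all critical for one sizing of that lane, then they are all critical for one sizing of the whole network;*
2. *each frame edge is critical for some sizing.*

The proof is a list of sizings, given in Appendix A. With Lemma 8(ii), it shows in particular that Table 1 is irreducible.

### 4.5 Proving the main results

*Proof of Theorem 4.* Let $F_1,\dots,F_f$ be the facets of $\Delta$. Use the same relays $G_i,H_i$ in every bundle, and let $e_i$ be the edge $G_i\to H_i$. Define
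$$\mathcal N_1=\mathcal B_{F_1},\qquad \mathcal N_j=\Sigma\big(\Theta(\mathcal N_{j-1}),\,\mathcal B_{F_j}\big)\quad(2\le j\le f).$$
The overlaps are allowed by Definition 9. The only edges between bundle relays are the $e_i$, each $H_i$ has only the parent $G_i$, and the guard's frame contains a path avoiding all bundle relays. The graph $\mathcal G(\mathcal N_f)$ has $2n+9(f-1)+1$ decisions.

*Members of $\Delta$ are jointly material.* When all relays of a bundle have size two, all of its edges are critical. By repeated use of Lemma 13(1), each $\mathcal B_{F_j}$ has all of its edges critical for one sizing of $\mathcal N_f$. They are jointly material by Lemma 8(ii).

*The graph is irreducible.* Every edge outside the bundles belongs to a frame. Apply Lemma 13(2), then Lemma 13(1) repeatedly, and then Lemma 8(ii).

*No other set of the $e_i$ is jointly material.* We show by induction that, for every sizing, $\mathcal N_j$ has a full set $L$ such that $\{i:e_i\in L\}$ is contained in a facet. This is immediate for $j=1$. For $j>1$, compare the sizes in the outermost switch.

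- If $q\le b$, take the frames of this switch and its guard, together with the set supplied by induction for $\mathcal N_{j-1}$. This is full by Lemmas 12(1) and 10(1).
- If $q>b$, take the same two frames, together with all edges of $\mathcal B_{F_j}$. This is full by Lemmas 12(2) and 10(2), with the guard's frame as $L_{\mathcal U}$.

Frames contain none of the $e_i$, so the induction is complete. In any model, the resulting set $L$ is sufficient by Lemma 8(i), and so contains every material link. ∎

*Proof of Theorem 5.* Let $\mathcal D_0$ be $S\to R\to T$. Put
$$\mathcal D_{h+1}=\Sigma(\Theta(\mathcal D_h),\mathcal D_h'),$$
where $\mathcal D_h'$ is a disjoint copy of $\mathcal D_h$. The numbers of edges satisfy $m_0=2$ and $m_{h+1}=2m_h+16$, so $m_h=18\cdot2^h-16$. Every lane ends in at most two edges, so each vertex has at most four parents. The graph $\mathcal G(\mathcal D_h)$ is irreducible by Lemma 13, induction, and Lemma 8(ii).

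Given a model, keep the 16 frame edges of the outermost switch and its guard. If $q\le b$, continue in the copy inside the guard. Otherwise, continue in the other copy. After $h$ steps, keep the two edges of the copy of $\mathcal D_0$ that has been reached. By Lemmas 10 and 12, exactly as in the previous proof, these $16h+2$ edges form a full set. It is sufficient by Lemma 8(i). ∎

The logarithmic order is optimal for networks of bounded in-degree. Suppose that $\mathcal G(\mathcal N)$ is irreducible, has $m$ links and at most $d\ge2$ contexts per decision, and always has a sufficient set of at most $k$ links. Each link is material in some model. Within a sufficient set for that model, it must begin a directed path to $T$, since otherwise it could be dropped. So each link begins a path to $T$ of length at most $k$. This gives $m\le d+\dots+d^k<d^{k+1}$.

## 5 A sufficient condition for joint materiality

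The relays in Section 4 have no information of their own, which makes it easy to exchange their tasks. The assumptions of Theorem 3 prevent this.

**Theorem 14.** *If a scoped graph on $n$ vertices satisfies (A) and (C), then the set of all its links is jointly material. There is a witness in which every variable has $n^{O(n)}$ bits.*

By comparison, Carey et al. (2024) use a separate model for each link, with bit lengths given by a tower of exponentials whose height is the number of forks on a path.

### 5.1 A lemma for proving the existence of paths

Call a chance variable a *signal* if it is a context, and *hidden* otherwise. The outcome is neither. A *hidden path* is a directed path, possibly of length zero, whose interior vertices are hidden. A decision is *observed* if it is a context.

**Lemma 15.** *Under (A) and (C):*

1. *each observed decision $X$ has a* private signal *$N_X$, which is a context of $X$ and of no other decision;*
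2. *each signal $Z$ has a* chain*, consisting of signals $Z=W_0,W_1,\dots,W_J$, the vertex $W_{J+1}=Y$, and vertices $U_0,\dots,U_J$, with hidden paths from each $U_j$ to both $W_j$ and $W_{j+1}$. Each $U_j$ is hidden, except that $U_0$ may be $Z$. Also $J<n$.*

Part (1) is essentially Lemma 9 of Carey et al. (2024). Both parts are proved in Appendix B.

### 5.2 The model

We first give every link a task. We then use the chains to let $Y$ check the tasks. Each variable is the tuple of the components assigned to it below, so overlapping paths cause no conflict. All random draws are uniform and independent.

**Strings.** Order the decisions topologically. For a link $e:Z\to X$, define
$$\ell_e=1+|\mathbf X|+\sum_{e'}\ell_{e'}.$$
The sum is over links out of decisions later than $Z$ if $Z$ is a decision, and over links out of all decisions if $Z$ is a signal. This recursion gives $\ell_e=n^{O(n)}$.

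The *origin* of $e$ is $Z$ if $Z$ is a signal, and $N_Z$ otherwise. The origin draws and shows a string $D_e$ of $\ell_e$ bits. If $X$ is observed, then $N_X$ draws and shows a second string $D'_e$ of the same length.

**Decisions.** Each decision $X$ outputs a sign $\tau_X\in\{\pm1\}$ and a *payload*. The payload has a slot of $\ell_e$ bits for each link $e$ out of $X$ if $X$ is observed, and for each link $e$ into $X$ if it is not. A payload is *correct* if each slot $e$ contains $D_e$.

Choose a directed path from $X$ to $Y$. Let $\operatorname{next}(X)$ be its first vertex after $X$ that is a decision or $Y$. The chance variables in between copy $\tau_X$.

If $X$ is unobserved, its *reader* is the first non-hidden vertex after $X$ on this path. The reader is a signal or $Y$, because its predecessor is not a context. The payload of $X$ is copied along the path up to and including the reader.

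**Score.** The *data* $v_Z$ of a signal $Z$ consists of the strings that it draws and the payloads that it reads. Let $w$ collect the signs and payloads copied to $Y$. Define
$$\tau=\prod_{\operatorname{next}(X)=Y}\tau_X,\qquad \varepsilon=(-1)^{\#\{e\ :\ D_e=D'_e\}},$$
where $e$ ranges over links into observed decisions. The *score* $g((v_Z)_Z,w)$ is $\tau\varepsilon$ if all unobserved decisions have correct payloads, and is $0$ otherwise.

**Checking the data.** The outcome may have no direct access to $v_Z$. We adapt the parity constructions of Lee and Bareinboim (2020) and Everitt et al. (2021), by letting hidden variables guess it.

In the chain of $Z$, each $U_j$ draws a sign $k_j$ and a guess $\hat v_j$ from the domain of $v_Z$. If $U_0=Z$, we instead set $\hat v_0=v_Z$. The pair $(\hat v_j,k_j)$ is copied along the interiors of the two hidden paths, so the functions at $W_j$ and $W_{j+1}$ can use it. Put $\hat v_{-1}=v_Z$ and $k_{-1}=1$. For $0\le j\le J$, the signal $W_j$ shows the *test sign*
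$$\sigma_j=\begin{cases}k_{j-1}k_j&\text{if }\hat v_{j-1}=\hat v_j,\\ \text{a fresh random sign}&\text{otherwise.}\end{cases}$$
Signals show only their data, copied signs $\tau_X$, and test signs. When $U_0=Z$, the pair $(\hat v_0,k_0)$ equals $(v_Z,\sigma_0)$, so it can be read from $Z$.

Finally, write $(\hat v^Z,k^Z)$ for the last pair $(\hat v_J,k_J)$ in the chain of $Z$, and set
$$Y=g\big((\hat v^Z)_Z,w\big)\prod_Z k^Z .$$
Each variable has polynomially many components, each with $n^{O(n)}$ bits.

**Lemma 16.** *Under every policy, the strings and test signs are independent and uniform. Let $\sigma$ be the product of all test signs. There is a constant $\kappa>0$, the same for all policies, such that*
$$\mathbb E[Y]=\kappa\,\mathbb E\big[\sigma\, g((v_Z)_Z,w)\big].$$

The idea is that any wrong guess multiplies $Y$ by a random sign that no decision sees, so only correct guesses contribute. The details are in Appendix C.

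### 5.3 Proving joint materiality in the model

*Proof of Theorem 14.* Under a policy, all signals and decisions are functions of the strings and test signs. Call the policy *perfect* if $\sigma g=1$ for all their values. Equivalently, every unobserved decision always has a correct payload, and $\tau=\sigma\varepsilon$ always. By Lemma 16, perfect policies earn $\kappa$, and all others earn less.

*A perfect policy exists.* Assign each signal to one decision that observes it. Let every decision fill its payload correctly. An observed decision obtains the strings from its private signal, and an unobserved one obtains them from its contexts. Let $\tau_X$ be the product of:

- the test signs at the signals assigned to $X$;
- the signs $\tau_{X'}$ with $\operatorname{next}(X')=X$;
- if $X$ is observed, a factor $-1$ for each link $e$ into $X$ with $D_e=D'_e$.

All of these are available to $X$. The map $\operatorname{next}$ defines a tree rooted at $Y$, so $\tau=\sigma\varepsilon$.

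*Every perfect policy uses every link.* Suppose that a perfect policy does not use $e:Z\to X$. Fix all test signs, and all strings except $D_e$ and, if it exists, $D'_e$. The payloads of unobserved decisions are correct, so they are fixed too, apart from slot $e$ of $X$ when $X$ is unobserved.

The *transcript* consists of all signs $\tau_{X'}$ and the payloads of observed decisions later than $Z$. If $Z$ is a signal, it includes the payloads of all observed decisions. It has $\ell_e-1$ bits.

The transcript determines every signal, except possibly the origin of $e$, the signal $N_X$ (if $X$ is observed), and the reader of $X$ (if it is not). It also determines every observed decision other than $Z$. This needs checking only when $Z$ is a decision, for the decisions before $Z$. These see neither the private signals of $Z$ and $X$ nor any descendant of $X$, so the claim follows by induction along the order.

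Note also that $X$ uses neither $Z$ nor the origin of $e$, since the origin is either $Z$ or private to $Z$.

**Case 1: $X$ is unobserved.** The reader of $X$ is not a context of $X$. So the transcript determines all contexts that $X$ uses, and hence its payload. But the payload contains $D_e$, which takes $2^{\ell_e}$ values. This is a contradiction.

**Case 2: $X$ is observed.** We use the standard fooling-set argument for equality (see Kushilevitz and Nisan, 1997). By counting, there are strings $x\ne x'$ such that the inputs $(D_e,D'_e)=(x,x)$ and $(x',x')$ give the same transcript. We claim, by induction along the order, that every decision has the same value on $(x,x')$ as on $(x,x)$.

A decision other than $X$ does not see $N_X$, so its contexts agree on these two inputs.

For $X$, compare $(x,x')$ with $(x',x')$. The signals that it uses agree, because they exclude the origin, and the earlier signs $\tau_{X'}$ agree by induction and the common transcript. The decisions that it uses are observed and differ from $Z$, so they also agree by induction and the common transcript. Hence $X$ acts as it does on $(x',x')$. Its whole value is part of the transcript, so this is also how it acts on $(x,x)$.

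Thus $\tau$ is the same on $(x,x)$ and $(x,x')$. But $\sigma$ is fixed and $\varepsilon$ changes sign, contradicting $\tau=\sigma\varepsilon$.

Every link is therefore material in this one model. ∎

The proof uses only (A) and the two conclusions of Lemma 15. The graphs of Section 4 satisfy (A) and conclusion (2), because their only signal is a parent of $Y$. So if each relay is given a private signal that is also a parent of $Y$, all of their exclusions disappear.

## 6 Conclusion

Observations that can each be material need not be jointly material. We have found that:

- every simplicial complex describes the jointly material subsets of some links in an irreducible graph;
- an irreducible graph with $m$ links may always have an optimal policy that uses $O(\log m)$ of them;
- under conditions (A) and (C) of Carey et al. (2024), all links are jointly material.

It follows that a complete criterion for materiality would not be a complete criterion for redundancy under optimality. Some redundancy can be described only by a list of smaller policy spaces, where the model determines which one contains an optimal policy.

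We have not characterised the graphs in which all links are jointly material. Our logarithmic lower bound also applies only to relay networks of bounded in-degree. It remains open whether there are arbitrarily large irreducible graphs in which a constant number of links always suffices.

## Appendix A: Proof of Lemma 13

Relays whose sizes are not specified have size one, and may be deleted.

**Part (1).** Keep the given sizing of the lane, and let $k$ be its capacity.

- For $\mathcal U$, take $b=c=p=k$. What remains is $S\to B\to C$, the lane, and $P\to T$.
- For $\mathcal V$, take $a=q=k$. What remains is $S\to A$, the lane, and $Q\to T$. Definition 9 ensures that an overlap leaves no extra edges.

In both cases the capacity is $k$. By Lemma 7, it falls when a critical edge of the lane is deleted. For $\mathcal W$, use the sizes in Lemma 12(3).

**Part (2).** If a directed path from $S$ to $T$ has no chords, then giving its relays size two makes all of its edges critical. Each frame edge of the guard lies on one of the chordless paths
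$$S\to A'\to P'\to T,\qquad S\to B'\to P'\to T,\qquad S\to B'\to Q'\to T.$$
In the switch, the paths $S\to A\to P\to T$ and $S\to B\to Q\to T$ are chordless. Three edges remain.

*The edge $B\to C$.* It is critical in the sizing used for $\mathcal U$ in part (1), whenever $k\ge2$.

*The edge $P\to Q$.* Take $(a,b,p,q)=(2,3,3,2)$, the sizes in an example of Cui et al. (2016). Give size three to $C$ and to the relays on a path through $\mathcal U$ that avoids $\mathcal V$.

As messages, take the six pairs $(i,j)$ of distinct elements of a three-element set. Let $B=i$, and let $A$ name $j$ among the other two elements. Then $C$ computes $j$ and sends it to $P$, which outputs it. The relay $Q$ sees $i$ and $j$, and names $i$ among the two elements other than $j$. This is a code.

Without $P\to Q$, the value of $Q$ is a function of $B$. In a code with six messages, each value of $B$ would occur twice, and each value of $Q$ three times. This is impossible by parity.

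*The edge $A\to C$.* Take $(a,b,p,q)=(5,4,4,5)$, and give size two to $C$ and all lane relays. Then $v\ge2$ and $r=5$. The code (1) carries 20 messages, with its correction bit sent along a path through $\mathcal U$ that avoids $\mathcal V$.

Suppose that 20 messages could be carried without $A\to C$. Every value of $(A,B)$ would occur once, and each of the four blocks would contain five messages. Now $C$ is a function of $B$, so it splits the four values of $B$ as $4+0$, $2+2$ or $3+1$. Since $P$ is a function of $(A,C)$, each block is a union of fibres of $(A,C)$. For the first two splits, all fibres have even size, so no block has five messages. For the last split, five fibres have size three. Two of them lie in the same block, which is again impossible. ∎

## Appendix B: Proof of Lemma 15

For a link $Z\to X$, write $\mathbf K=(\mathbf X\cup\mathbf C_{\mathbf X\setminus\{Z\}})\setminus\{Z\}$. This set contains $X$ and all of its contexts other than $Z$. So the active path provided by (C) begins $\pi_X\to X\leftarrow Z$, and $Z\notin\lceil\mathbf K\rceil$.

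**Part (1).** Let $Z$ be an observed decision. If it had no private signal, then $\mathbf C_Z\subseteq\mathbf K$. This would give $Z\in\lceil\mathbf K\rceil$, a contradiction.

**Part (2).** Let $Z$ be a signal. Then $\lceil\mathbf K\rceil=\mathbf K$ consists of all decisions and all signals except $Z$. Consider the part of the active path from $Z$ to $Y$. Its interior non-colliders are hidden.

By (A), all decisions and signals are proper ancestors of $Y$. Every vertex of an active path is an ancestor of an endpoint or of the conditioning set, so every vertex of this path is an ancestor of $Y$. Its last edge therefore points into $Y$.

Cut the path at its colliders $O_1,\dots,O_J$. Each of the resulting $J+1$ segments has a source $U_j$, from which it is directed toward both ends. Each $U_j$ is an interior non-collider of the path, and so is hidden, except that $U_0$ may be $Z$.

The neighbour of $O_j$ on the side nearer $Y$ is a hidden parent, so $O_j$ is not a decision. If $O_j$ is a signal, let $W_j=O_j$. Otherwise, follow a directed path from $O_j$ to $\mathbf K$, and let $W_j$ be its first non-hidden vertex. This vertex is not $Y$, by (A), and is not a decision, because it has a hidden parent. So it is a signal. Extending the two paths into $O_j$ as far as $W_j$ gives the required hidden paths. The $W_j$ need not be distinct. ∎

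## Appendix C: Proof of Lemma 16

In each chain, put $\lambda_j=k_{j-1}k_j$, and let $\lambda'_j$ be the fresh sign available at $W_j$. Across all chains, these signs are independent and uniform, and independent of the strings and of the guesses drawn by hidden variables. Within a chain, $\prod_j\lambda_j=k_J$. The test sign $\sigma_j$ is $\lambda_j$ if the comparison at $W_j$ succeeds, and $\lambda'_j$ if it fails. Let $\sigma'_j$ be the other member of the pair.

Fix a policy. By induction in topological order, each signal and decision is a function of the strings and of the test signs shown up to that point.

Condition on the strings and hidden guesses, and process the comparisons in the topological order of their signals. The result of each comparison is determined by the conditioned variables and the earlier test signs. Indeed, the only other quantity compared is $v_Z$, which depends on the strings and on decisions before $Z$, and is compared only at $Z$ or a descendant of $Z$.

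So $(\sigma_j,\sigma'_j)$ is obtained from $(\lambda_j,\lambda'_j)$ by a possible swap, chosen independently of that pair. It follows that all the signs $\sigma_j,\sigma'_j$ are independent and uniform, and independent of the strings and hidden guesses. This proves the first claim.

Now condition on the strings, test signs and hidden guesses. These determine the results of all comparisons and the value of $g((\hat v^Z)_Z,w)$. If some comparison fails, then $\prod_Zk^Z$ contains an unshown sign $\sigma'_j$ exactly once, so the conditional expectation of $Y$ is zero. If all comparisons succeed, then $\hat v^Z=v_Z$ for every $Z$ and $\prod_Zk^Z=\sigma$, so $Y=\sigma\,g((v_Z)_Z,w)$.

All comparisons succeed exactly when every hidden guess is right. The data are functions of the strings and test signs, and the hidden guesses are independent of these. So, given the strings and test signs, this event has probability
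$$\kappa=\prod_Z|\operatorname{dom}(v_Z)|^{-h_Z},$$
where $h_Z$ is the number of hidden guesses in the chain of $Z$. This is positive and does not depend on the policy. Taking expectations proves the lemma. ∎
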